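# Maximin Robust Bayesian Experimental Design with an Unknown Misspecification Budget

Claude

*Autonomous unpublished manuscript*

## Abstract

Maximin robust Bayesian experimental design guards against every data-generating process within a Kullback–Leibler budget $\rho$ of a nominal model. Both its design and its tilted posterior depend on this budget. We ask what it costs to attain the guarantee for every $\rho$ at once, and we determine the cost at both stages.

For inference, in any model, an explicit mixture of tilted posteriors loses at most $\log(1+I)$ nats, where $I$ is the nominal expected information gain. This bound is exact in the worst case. In linear regression with $n$ runs, the optimal loss is $\log\log n$ plus an explicit constant, whereas every data-driven choice of a single temperature loses at least $(1-o(1))I$.

For design, in linear regression with $d$ parameters, one fixed batch of $(1+o(1))\,C_{\min\{n,d\}}\,n$ runs matches, at every $\rho$, the best sequential $n$-run policy that knows $\rho$. Here $C_d=\sum_{k\le d}(k-1)^{k-1}/k^k\sim e^{-1}\log d$. The constant is optimal, even among policies that try to learn $\rho$ from the outcomes.

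## 1 Introduction

Bayesian experimental design ranks experiments by the information they are expected to provide about a latent parameter (Lindley, 1956). The ranking is computed under a model, and the same model is later used to interpret the data. An error in the model therefore affects both what is measured and what is concluded.

Abdulsamad et al. (2026) treat both effects in one game, in which nature may move the joint law of parameter and outcome by at most $\rho$ in Kullback–Leibler divergence. The budget determines an order $\alpha\in(0,1)$. The experimenter should then maximize Sibson's $\alpha$-mutual information and raise the likelihood to the power $\alpha$ when updating. Their examples show that the optimal design changes with $\alpha$. They regard $\alpha$ as a subjective choice and leave its calibration from data open.

An experimenter who distrusts a model rarely knows by how much. We therefore ask whether the choice is needed at all. *Can a procedure that is never told $\rho$ deliver, for every $\rho$, the guarantee available to an experimenter who knows it?*

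We show that it nearly can, and we find the exact worst-case price. At the inference stage the price is $\log(1+I)$ nats out of $I$. It is attained by averaging over temperatures with weights fixed in advance, while estimating the temperature can be exponentially more expensive. At the design stage, in linear regression, the price is a factor $C_d$ in the number of runs. This factor is $5/4$ for two parameters and about $1.84$ for ten, and sequential calibration cannot reduce it.

Section 2 recalls the game, Section 3 treats inference, and Section 4 treats design. Section 5 discusses related work and Section 6 the limitations. All proofs are in the appendix.

## 2 Background

A design $\xi$ induces a nominal law $p(\theta,x)=p(\theta)\,p(x\mid\theta)$, where we suppress $\xi$ when it is fixed. Densities are taken with respect to $\sigma$-finite measures, and logarithms are natural. The expected information gain $I$ is the mutual information of $\theta$ and $x$ under $p$. We assume that it is finite.

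**The Maximin Game.** For an alternative law $q(\theta,x)$, the experimenter's payoff and nature's cost are
$$U(q):=\mathbb D_{\rm KL}[\,q(\theta,x)\,\|\,p(\theta)\,q(x)\,],\qquad K(q):=\mathbb D_{\rm KL}[\,q(\theta,x)\,\|\,p(\theta,x)\,].$$
The value of the design at budget $\rho>0$ is $V_\rho:=\inf\{U(q):K(q)\le\rho\}$. For a stochastic policy $\pi$, the value $V_\rho(\pi)$ is defined by averaging both $U$ and $K$ over $\xi\sim\pi$, with $q$ allowed to depend on $\xi$.

Throughout, $\alpha\in(0,1)$ and $\beta:=\alpha/(1-\alpha)$. Let $m_\alpha(x):=\mathbb E_{p(\theta)}[p(x\mid\theta)^\alpha]$. Sibson's $\alpha$-mutual information and the tilted posterior are
$$I_\alpha:=-\beta\log\int m_\alpha(x)^{1/\alpha}\,dx,\qquad \psi_\alpha(\theta\mid x):=\frac{p(\theta)\,p(x\mid\theta)^\alpha}{m_\alpha(x)}.$$
Abdulsamad et al. (2026, Lemma 1 and Proposition 1) prove that
$$I_\alpha=\inf_q\{U(q)+\beta K(q)\},\qquad V_\rho=\sup_{\alpha}\{I_\alpha-\beta\rho\}. \tag{1}$$
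The second identity also holds for policies, with $I_\alpha(\pi):=\mathbb E_\pi[I_\alpha(\xi)]$. By the first, $I_\alpha\in[0,I]$ is concave and non-decreasing in $\beta$, and hence continuous. Concave duality then gives
$$I_\alpha(\pi)=\inf_{\rho>0}\{V_\rho(\pi)+\beta\rho\}. \tag{2}$$

**Linear Regression.** A *linear model* has prior $\theta\sim\mathrm N(0,\mathrm{Id})$ on $\mathbb R^d$ and a compact set $\mathcal V$ spanning $\mathbb R^d$. A run at $v\in\mathcal V$ returns $v^\top\theta$ plus independent standard normal noise, and runs may be repeated. Other Gaussian priors and noise levels reduce to this form by whitening. A batch $v_1,\dots,v_n$ has information matrix $M=\sum_iv_iv_i^\top$, and (Abdulsamad et al., 2026)
$$I_\alpha=\tfrac12\log\det(\mathrm{Id}+\alpha M). \tag{3}$$

## 3 Inference with an Unknown Budget

The payoff $U(q)$ is the expected logarithmic score of the best forecast for $q$. Since that forecast depends on $q$, we now make the experimenter commit to a forecast first.

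**Definition 1 (Regret of a forecast).** A forecast is a conditional density $\psi(\theta\mid x)$. Its score, its guarantee at budget $\rho$, and its regret are
$$S(\psi,q):=\mathbb E_q\Big[\log\frac{\psi(\theta\mid x)}{p(\theta)}\Big],\qquad G_\rho(\psi):=\inf_{K(q)\le\rho}S(\psi,q),\qquad R(\psi):=\sup_{\rho>0}\{V_\rho-G_\rho(\psi)\}.$$
The score is $-\infty$ if the negative part of the logarithm is not integrable.

We always have $G_\rho(\psi)\le V_\rho$. The following lemma collects standard facts; part (iii) goes back to Arimoto (1976).

**Lemma 1 (Risk-sensitive score).** *Let $J_\alpha(\psi):=-\beta\log\mathbb E_p[(\psi(\theta\mid x)/p(\theta))^{-1/\beta}]$. Then (i) $G_\rho(\psi)\ge J_\alpha(\psi)-\beta\rho$, (ii) $J_\alpha(\psi)$ is non-decreasing in $\alpha$, and (iii) $J_\alpha(\psi_\alpha)=I_\alpha$. Moreover,*
$$R(\psi)\le\sup_\alpha\{I_\alpha-J_\alpha(\psi)\}. \tag{4}$$

By (1) and Lemma 1, $\sup_\alpha G_\rho(\psi_\alpha)=V_\rho$. Committing first therefore costs nothing when $\rho$ is known, and $R$ measures only the cost of not knowing it.

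**A Universal Belief Update.** Let $I_0$ and $I_1\le I$ be the limits of $I_\alpha$ at the ends of $(0,1)$. Let $\psi_0(\theta\mid x)\propto p(\theta)\mathbf 1\{p(x\mid\theta)>0\}$, which is the prior when the likelihood is positive.

**Proposition 1 (Universal mixture).** *In any model, the forecast*
$$\bar\psi:=\frac1Z\Big(\psi_0+\int_0^1\psi_a\,dI_a\Big),\qquad Z:=1+I_1-I_0,$$
*satisfies*
$$G_\rho(\bar\psi)\ \ge\ V_\rho-\log(1+I)\qquad\text{for every }\rho>0.$$

The mixture gives each interval of temperatures a weight proportional to the increase of Sibson's information over that interval. It has no tuning parameter, and its weights do not depend on the data. No forecast has a better guarantee in terms of $I$.

**Proposition 2 (Exactness of the bound).** *For every $T>0$ and $\varepsilon>0$, there is a model with $I\le T$ in which every forecast has $R(\psi)\ge\log(1+T)-\varepsilon$.*

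**Averaging and Selection.** A regret of logarithmic order is also unavoidable in the most regular setting, where we can identify the constant term.

**Proposition 3 (Optimal regret in linear regression).** *Fix $d$, and consider batches of $n$ runs for which $M/n$ converges to a positive definite matrix. Then*
$$\inf_\psi R(\psi)=\log\log n+\log\kappa_d+o(1),\qquad \kappa_d:=\frac{(d/2e)^{d/2}}{\Gamma(d/2)}.$$

Here $I=\frac d2\log n+O(1)$, so $\bar\psi$ is optimal up to an additive constant. For $d=2$ its excess regret is at most $1+o(1)$ nats.

The usual alternative is to estimate a temperature $\hat\alpha(x)$ and report $\psi_{\hat\alpha(x)}$. In linear regression, any such rule produces a Gaussian forecast.

**Proposition 4 (Failure of temperature selection).** *Suppose that $M\succeq s\,\mathrm{Id}$ with $s\ge e^2$. If $\psi(\cdot\mid x)$ is Gaussian for every $x$, with arbitrary data-dependent mean and covariance, then*
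$$\sup_{0<\rho\le ds/2}\{V_\rho-G_\rho(\psi)\}\ \ge\ \frac d2\,(\log s-\log\log s-2).$$

In the setting of Proposition 3 we may take $s$ proportional to $n$, which gives $R(\psi)\ge(1-o(1))I$. Reporting the prior has regret at most $I$. To first order, then, no selection rule has smaller regret than discarding the data. The reason is that nature can spend its budget without changing the law of $x$.

## 4 Design with an Unknown Budget

An experimenter might hope to detect misspecification in early runs and adapt the later ones, so we allow sequential policies. A *strategy* chooses each run as a measurable function of the earlier outcomes. It is a design in the sense of Section 2, with the whole sequence of outcomes as $x$. An $n$-run *policy* is a distribution over $n$-run strategies.

**Definition 2 (Universal policy).** Let $V^\star_\rho(n)$ be the supremum of $V_\rho$ over $n$-run policies. A policy $\pi$ is *$n$-universal* if $V_\rho(\pi)\ge V_\rho^\star(n)$ for every $\rho>0$. Let $N^\star(n,d)$ be the least $N$ such that every linear model in dimension $d$ has an $n$-universal policy with $N$ runs.

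The benchmark may use a different sequential policy for each $\rho$. With the convention $0^0=1$, define
$$c_k:=\frac{(k-1)^{k-1}}{k^k},\qquad C_r:=\sum_{k=1}^rc_k=1+\frac14+\frac4{27}+\dots+c_r=\frac{\log r}{e}+O(1).$$
The sequence $c_k$ is decreasing, and $c_1\cdots c_k=k^{-k}$.

**Proposition 5 (Price of a universal design).** *Let $r:=\min\{n,d\}$. Then*
$$\max_{k\le r}\,C_k\,(n-k)\ \le\ N^\star(n,d)\ \le\ \big(\sqrt{C_rn}+2\sqrt r\big)^2+1,$$
*and the upper bound is achieved by a deterministic batch. In particular,*
$$N^\star(n,d)=(1+o(1))\,C_{\min\{n,d\}}\,n\qquad\text{as }n\to\infty,\text{ uniformly in }d.$$

For a straight-line regression, $25\%$ more runs thus suffice asymptotically, whatever the prior covariance and the design region. Enlarging the nominal design is much less effective. In the model used for the lower bound, a batch that maximizes $I$ spreads its runs evenly, and it needs about $dn$ runs to be $n$-universal.

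**Ingredients.** The first lemma limits what sequential policies can achieve.

**Lemma 2 (Sequential policies).** *Let $\pi$ be an $n$-run policy in a linear model. Let $M_\pi$ be its expected information matrix when the outcomes are independent standard normal variables. For every $\alpha$,*
$$\text{(i)}\ \ I_\alpha(\pi)\le\max_{v_1,\dots,v_n}\frac12\log\det\Big(\mathrm{Id}+\alpha\sum_iv_iv_i^\top\Big),\qquad \text{(ii)}\ \ I_\alpha(\pi)\le\frac{\log\det(\mathrm{Id}+\alpha M_\pi)}{2(1-\alpha)}.$$

The matrix $M_\pi$ does not depend on $\alpha$. By answering with pure noise, nature reduces a sequential policy to one fixed allocation at all small orders simultaneously.

Next, write $\det(\mathrm{Id}+\alpha M)=\sum_{k=0}^d\alpha^ke_k(M)$, where $e_k$ is the $k$-th elementary symmetric polynomial of the eigenvalues. We dominate this polynomial coefficient by coefficient. Let $\mathcal K:=\operatorname{conv}\{vv^\top:v\in\mathcal V\}$ and $e_k^\star:=\max_{\mathcal K}e_k$.

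**Lemma 3 (Simultaneous domination).** *For every $r\le d$, there is $\bar M\in\mathcal K$ with $e_k(C_r\bar M)\ge e_k^\star$ for all $k\le r$.*

**Lemma 4 (Rounding).** *Let $\bar M\in\mathcal K$ have rank at least $r$, and let $B>0$. Some batch of at most $(\sqrt B+2\sqrt r)^2+1$ runs has $e_k(M)\ge e_k(B\bar M)$ for all $k\le r$.*

Together, Propositions 1 and 5 remove $\rho$ from the entire procedure.

**Corollary 1 (Design and inference without $\rho$).** *In a linear model, let $\xi$ be the batch of Proposition 5 and $\bar\psi$ its mixture forecast. Then $G_\rho(\bar\psi)\ge V_\rho^\star(n)-\log(1+I(\xi))$ for every $\rho>0$.*

Unlike the result on inference, the result on design needs structure in the model.

**Proposition 6 (No bounded price in general).** *For every $N$, there is a finite model, with runs that are conditionally independent given $\theta$, in which no $N$-run policy is $1$-universal.*

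## 5 Related Work

The closest work is Abdulsamad et al. (2026), who solve the game for a known budget. Kerrigan et al. (2026) argue that actions should be fixed before nature moves. They develop a minimax framework of this kind that accommodates regret objectives. Definition 1 uses their order of play, and our results evaluate the minimax regret across the nested family of Kullback–Leibler balls. For a single ambiguity set, the saddle point behind Lemma 1 belongs to the theory of Grünwald and Dawid (2004).

Generalized Bayesian inference offers several methods for choosing one temperature (Grünwald, 2012; Holmes and Walker, 2017; Syring and Martin, 2019). These pursue other goals, such as predictive risk or coverage, and Proposition 4 does not conflict with their guarantees.

The weights in Proposition 1 adapt an idea from online search and the calibration of evidence, where one mixes strategies that each secure a given level of capital (El-Yaniv et al., 2001; Dawid et al., 2011). Here the secured level is $e^{I_\alpha}$. The upper bound in Proposition 3 uses the normalized maximum likelihood of Shtarkov (1987).

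Designs that are efficient for several criteria are a classical subject (Dette and Franke, 2001; Harman, 2004). Logarithmic guarantees also occur in simultaneous optimization (Goel and Meyerson, 2006). For the family (3), the only earlier general bound we know is the factor $d$ implied by the equivalence theorem of Kiefer and Wolfowitz (1960). Mariet and Sra (2017) optimize elementary symmetric polynomial criteria one at a time. The weights $c_k$ telescope as in Pólya's (1926) proof of Carleman's inequality. Lemma 4 combines a stability argument (Brändén, 2007) with the lower barrier of Batson et al. (2012), which we apply to the ratios $e_k/e_{k-1}$ in place of eigenvalues.

## 6 Discussion

The misspecification budget can be removed from maximin robust design at a small and exactly known price. Inference costs $\log(1+I)$ nats in the worst model, and design costs a factor $C_d$ in the worst linear model. In both cases an optimal procedure hedges in advance and makes no attempt to estimate the budget.

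The lower bounds use the full strength of the ambiguity set, which lets nature alter the prior and correlate the runs. Against a weaker adversary, such as one restricted to independent and identically distributed errors, calibration may help. We have shown that each of the two prices is optimal, but not that they must be paid together in Corollary 1. Finally, Proposition 5 is an existence result, and we have not studied the cost of computing its batch.

## A Organization of the Appendix

Appendices B.1–B.5 prove the results on inference, and Appendices B.6–B.10 prove those on design. We write $|A|$ for the Lebesgue measure of a set $A$.

## B Proofs

### B.1 Proof of Lemma 1

Let $f:=\psi(\theta\mid x)/p(\theta)$. Part (i) is the Donsker–Varadhan inequality $\mathbb E_q[h]\le K(q)+\log\mathbb E_p[e^h]$ with $h=-\beta^{-1}\log f$. Part (ii) is the monotonicity of the power means of $1/f$. For (iii), we use $1-\alpha/\beta=\alpha$ and $1+1/\beta=1/\alpha$:
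$$\mathbb E_p[f^{-1/\beta}]=\int m_\alpha(x)^{1/\beta}\int p(\theta)\,p(x\mid\theta)^\alpha\,d\theta\,dx=\int m_\alpha(x)^{1/\alpha}\,dx.$$
Finally, if $J_\alpha(\psi)\ge I_\alpha-c$ for all $\alpha$, then (i) and (1) give $G_\rho(\psi)\ge V_\rho-c$. This proves (4). ∎

### B.2 Proof of Proposition 1

Write $f_a:=\psi_a/p(\theta)$ and $\bar f:=\bar\psi/p(\theta)$, and fix $\alpha$. For $0<a\le\alpha$, Lemma 1 gives $J_\alpha(\psi_a)\ge J_a(\psi_a)=I_a$, that is,
$$\mathbb E_p\big[(f_ae^{-I_a})^{-1/\beta}\big]\le1. \tag{5}$$
Since $p(x\mid\theta)^a\le1+p(x\mid\theta)$, dominated convergence shows that $f_a\to f_0$ almost surely under $p$ as $a\downarrow0$. By Fatou's lemma, (5) also holds for $a=0$.

Consider the measure $\gamma(da):=e^{I_a-I_\alpha}\,(\delta_0(da)+dI_a)$ on $[0,\alpha]$. Because $a\mapsto I_a$ is continuous, its total mass is
$$e^{-I_\alpha}\big(e^{I_0}+e^{I_\alpha}-e^{I_0}\big)=1.$$
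Dropping the components with $a>\alpha$ from the mixture gives
$$Z\bar fe^{-I_\alpha}\ge\int f_ae^{-I_a}\,\gamma(da).$$
The map $u\mapsto u^{-1/\beta}$ is decreasing and convex. Jensen's inequality, Tonelli's theorem and (5) therefore yield
$$\mathbb E_p\big[(Z\bar fe^{-I_\alpha})^{-1/\beta}\big]\le\int\mathbb E_p\big[(f_ae^{-I_a})^{-1/\beta}\big]\,\gamma(da)\le1.$$
Thus $J_\alpha(\bar\psi)\ge I_\alpha-\log Z$ for every $\alpha$. Since $Z\le1+I$, the claim follows from (4). ∎

### B.3 Proof of Proposition 2

Fix an integer $L$, and let $t$ be large. Let $\theta$ be uniform on the circle $[0,1)$, and let $x=\theta+z \bmod 1$ with $z$ independent of $\theta$. For $0\le j\le L$, put
$$A_j:=[0,e^{-jT/L}),\qquad B_j:=A_j\setminus A_{j+1},\qquad\rho_j:=t^{L-j},$$
where $A_{L+1}:=\emptyset$. For $j<L$, the noise $z$ is uniform on $B_j$ with probability $e^{-\rho_j}$. With the remaining probability it is uniform on $B_L$. For large $t$, this last probability is at least $e^{-1}$ and the density of $z$ is at most $e^T$. In particular, $I\le T$.

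We first bound the value. Let $j\ge1$ and $K(q)\le\rho_j$. Since $p(z\notin A_j)\le Le^{-t\rho_j}$, data processing gives
$$q(z\notin A_j)\le\frac{\rho_j+\log2}{t\rho_j-\log L}=o(1)\qquad(t\to\infty).$$
Under $p(\theta)q(x)$, the difference $z=x-\theta$ is uniform on the circle. Data processing applied to $U(q)$ and the same event therefore gives
$$V_{\rho_j}\ge-\log|A_j|-o(1).$$
This holds trivially for $j=0$.

Now let $q_j$ be the law $p$ conditioned on $z\in B_j$, so that $K(q_j)\le\rho_j$. For a forecast $\psi$, the numbers
$$P_j:=\iint\mathbf 1\{x-\theta\in B_j\}\,\psi(\theta\mid x)\,d\theta\,dx$$
sum to one. Jensen's inequality gives $S(\psi,q_j)\le\log(P_j/|B_j|)$. Hence $P_j\ge e^{-R(\psi)-o(1)}|B_j|/|A_j|$, where the error term does not depend on $\psi$. Summing over $j$ gives
$$R(\psi)\ge\log\big(1+L(1-e^{-T/L})\big)-o(1).$$
Taking $L$ large and then $t$ large completes the proof. ∎

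### B.4 Proof of Proposition 3

Put $y:=M^{-1/2}\sum_ix_iv_i$ and $z:=y-M^{1/2}\theta$. The vector $y$ consists of $d$ orthonormal coordinates of $x$. Under $p$, the variables $\theta$, $z$ and the remaining $n-d$ coordinates are independent and standard normal. Let $\phi_a$ be the density of $\mathrm N(0,\mathrm{Id}/a)$ on $\mathbb R^d$, and let $\phi:=\phi_1$.

**Upper Bound.** A density $g$ on $\mathbb R^d$ defines the forecast $\psi^g(\theta\mid x):=(\det M)^{1/2}g(z)$. For $g=\phi_\alpha$,
$$\psi^g/p(\theta)=\det(\alpha M)^{1/2}\exp\{\|\theta\|^2/2-\alpha\|z\|^2/2\}.$$
The two Gaussian integrals in $J_\alpha$ equal $(1+1/\beta)^{-d/2}$ and $(1-\alpha/\beta)^{-d/2}$, and their product is one. Hence $J_\alpha(\psi^{\phi_\alpha})=\frac12\log\det(\alpha M)$.

The envelope $\max_{1/n\le a\le1}\phi_a(z)$ equals $(d/(2\pi e\|z\|^2))^{d/2}$ for $d\le\|z\|^2\le dn$. Its integral over this region is $\kappa_d\log n$. The two remaining regions contribute $\mathbb P(\chi_d^2<d)+\mathbb P(\chi^2_d>d)=1$. Let $g$ be the envelope divided by $1+\kappa_d\log n$.

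Fix $T\ge1$ and $\eta\in(0,1)$, and let $\psi:=\eta\,p(\theta)+(1-\eta)\psi^g$. For $\alpha\ge T/n$ we have $\psi\ge(1-\eta)\psi^{\phi_\alpha}/(1+\kappa_d\log n)$, so (3) gives
$$I_\alpha-J_\alpha(\psi)\le\log\frac{1+\kappa_d\log n}{1-\eta}+\frac12\log\det\Big(\mathrm{Id}+\frac nTM^{-1}\Big).$$
For $\alpha<T/n$ we have $J_\alpha(\psi)\ge\log\eta$ and $I_\alpha=O(1)$, so the difference stays bounded in $n$. Apply (4), let $n\to\infty$, and then let $T\to\infty$ and $\eta\to0$.

**Lower Bound.** Fix $\eta>0$, and let $u_j:=e^{j\eta}\log^2n$ for those $j\ge0$ with $u_j\le n/\log n$. There are $(1+o(1))\eta^{-1}\log n$ such indices. The disjoint shells $B_j:=\{z:u_j\le\|z\|^2<e^\eta u_j\}$ satisfy
$$|B_j|\ge\eta\,(\pi u_j)^{d/2}/\Gamma(d/2).$$
Under $q_j$, let $x$ be standard normal, let $z$ be independent and uniform on $B_j$, and put $\theta=M^{-1/2}(y-z)$. All error terms below are uniform in $j$ and $\psi$.

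We have $\mathbb E_{q_j}\|\theta\|^2=o(1)$, and on the support of $q_j$,
$$\frac{q_j}{p}=\frac{(\det M)^{1/2}\phi(y)}{|B_j|\,\phi(\theta)\,\phi(z)}.$$
Thus $K(q_j)\le\rho_j$ for some $\rho_j=e^\eta u_j/2+O(\log n)$. Taking $\alpha=d/u_j$ in (1) gives
$$V_{\rho_j}\ge\frac12\log\det M+\frac d2\log\frac d{u_j}-\frac d2e^\eta-o(1).$$

Let $P_j$ be the mass that $\psi(\cdot\mid x)$ assigns to $\{\theta:z\in B_j\}$, averaged over standard normal $x$. Then $\sum_jP_j\le1$. By Jensen's inequality,
$$S(\psi,q_j)\le\frac12\log\det M+\log\frac{P_j}{|B_j|}+\frac d2\log2\pi+o(1).$$
Since $R(\psi)\ge V_{\rho_j}-S(\psi,q_j)$, we obtain
$$P_j\ge\eta\,\kappa_d\exp\{-R(\psi)-\tfrac d2(e^\eta-1)-o(1)\}.$$
Summing over $j$ gives $R(\psi)\ge\log(\kappa_d\log n)-\frac d2(e^\eta-1)-o(1)$. It remains to let $\eta\to0$. ∎

### B.5 Proof of Proposition 4

Let $R'$ be the supremum in the statement. The nominal posterior is $\mathrm N(\mu(x),\Sigma)$ with $\Sigma=(\mathrm{Id}+M)^{-1}$. For $t\in\{1,s\}$, let $q_t$ keep the nominal marginal of $x$ and draw $\theta$ from $\mathrm N(\mu(x),t\Sigma)$. Then $q_1=p$, and
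$$K(q_s)\le\frac d2(s-1)=:\rho,\qquad U(q_s)=I-\frac d2\log s+\frac{s-1}2\operatorname{tr}\Sigma\le I-\frac d2\log s+\frac d2.$$
By (3), $I_\alpha\ge I+\frac d2\log\alpha$. Taking $\alpha=1/s$ in (1) therefore gives $V_\rho\ge U(q_s)-d$. The same inequality shows that the value tends to $I=U(q_1)$ as the budget tends to zero.

We have $S(\psi,q_t)=U(q_t)-D_t$, where $D_t$ is the divergence of $\mathrm N(\mu(x),t\Sigma)$ from $\psi(\cdot\mid x)$, averaged over $p(x)$. Hence $R'\ge D_1$ and $R'\ge D_s-d$. Let $\ell_1(x),\dots,\ell_d(x)>0$ be the eigenvalues of $\Sigma$ times the precision matrix of $\psi(\cdot\mid x)$. Then
$$D_t\ge\frac12\,\mathbb E\sum_i\big(t\ell_i-1-\log(t\ell_i)\big).$$
Average the two bounds on $R'$ with weights $1-\varepsilon$ and $\varepsilon:=1/\log s\le1/2$. For every $\ell>0$,
$$(1-\varepsilon+\varepsilon s)\ell-1-\log\ell-\varepsilon\log s\ \ge\ \log(\varepsilon s)-1.$$
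Therefore $R'\ge\frac d2(\log s-\log\log s-1)-\varepsilon d$, which implies the claim. ∎

### B.6 Proof of Lemma 2

It suffices to treat a strategy. The bounds for policies follow by averaging, using the concavity of $\log\det$ in (ii). Let $M_t$ be the information matrix after $t$ runs. It is a function of $x_{<t}$.

(i) We have the factorization
$$m_\alpha(x_{1:n})=\prod_t\mathbb E_{\psi_\alpha(\theta\mid x_{<t})}\big[p(x_t\mid\theta,v_t)^\alpha\big],$$
and $\psi_\alpha(\cdot\mid x_{<t})$ is Gaussian with covariance $(\mathrm{Id}+\alpha M_{t-1})^{-1}$. Apply (3) to one run with this prior. The $1/\alpha$-th power of the $t$-th factor then integrates over $x_t$ to
$$\big(1+\alpha v_t^\top(\mathrm{Id}+\alpha M_{t-1})^{-1}v_t\big)^{-1/(2\beta)}=\Big(\frac{\det(\mathrm{Id}+\alpha M_t)}{\det(\mathrm{Id}+\alpha M_{t-1})}\Big)^{-1/(2\beta)}.$$
Hence $m_\alpha^{1/\alpha}\det(\mathrm{Id}+\alpha M_n)^{1/(2\beta)}$ integrates to one. Bounding the determinant by its maximum proves (i).

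(ii) Let $\nu$ be the standard normal density on $\mathbb R^n$. For each $x$, Gaussian integration gives
$$\frac{m_\alpha(x)}{\nu(x)^\alpha}=\mathbb E_{p(\theta)}\exp\Big\{\alpha\,\theta^\top\sum_tx_tv_t-\frac\alpha2\theta^\top M_n\theta\Big\}\ge\det(\mathrm{Id}+\alpha M_n)^{-1/2}.$$
By Jensen's inequality,
$$I_\alpha\le-\beta\log\mathbb E_\nu\big[\det(\mathrm{Id}+\alpha M_n)^{-1/(2\alpha)}\big]\le\frac\beta{2\alpha}\,\mathbb E_\nu\log\det(\mathrm{Id}+\alpha M_n).$$
The claim follows from $\beta/\alpha=1/(1-\alpha)$ and the concavity of $\log\det$. ∎

### B.7 Proof of Lemma 3

We use two published results. The ratio $e_k/e_{k-1}$ is concave on the positive orthant (Marcus and Lopes, 1957). A symmetric concave function of the eigenvalues is a concave function of a symmetric matrix (Davis, 1957).

Thus $s_k:=e_k/e_{k-1}$ is concave on positive definite matrices and, by continuity, on positive semidefinite matrices of rank at least $k$. It is positive there and homogeneous of degree one, so $s_k(M+tA)\ge s_k(M)+ts_k(A)$ for $t>0$. For such matrices $M$ and $A$, it follows that
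$$\langle\nabla s_k(M),A\rangle\ge s_k(A),\qquad\nabla s_k(M)\succeq0. \tag{6}$$
Also, $\log e_k=\sum_{i\le k}\log s_i$ is concave.

Let $\mathcal D$ be the set of $y\in\mathbb R^r$ such that some $M\in\mathcal K$ has $\exp(y_k)\le e_k(M)$ for all $k\le r$. This set is non-empty, closed, convex, downward closed and bounded above.

Suppose that $\mathcal D$ omits the point $y_k^\star:=\log(e_k^\star/C_r^k)$. Strict separation gives $\lambda\ge0$ with $\lambda^\top y^\star>\sup_{\mathcal D}\lambda^\top y$. After a small perturbation and a rescaling, we may assume that all $\lambda_k>0$ and $\sum_kk\lambda_k=1$. Put $b_i:=\sum_{k\ge i}\lambda_k$, so that $\sum_ib_i=1$, and let
$$F:=\sum_{k\le r}\lambda_k\log e_k=\sum_{i\le r}b_i\log s_i.$$

Let $M$ maximize $F$ on $\mathcal K$. It has rank at least $r$, and $F(M)<\lambda^\top y^\star$. Let $A_k\in\mathcal K$ attain $e_k^\star$. By (6), first-order optimality and Euler's identity,
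$$\sum_{i\le k}b_i\frac{s_i(A_k)}{s_i(M)}\le\langle\nabla F(M),A_k\rangle\le\langle\nabla F(M),M\rangle=1.$$
The inequality of arithmetic and geometric means now gives $e_k(M)\ge k^kb_1\cdots b_k\,e_k^\star$. Hence
$$F(M)\ge\sum_k\lambda_k\log(k^ke_k^\star)+\sum_ib_i\log b_i.$$
Both $(b_i)$ and $(c_i/C_r)$ are probability vectors. By Gibbs' inequality and $c_1\cdots c_k=k^{-k}$,
$$\sum_ib_i\log b_i\ge\sum_ib_i\log\frac{c_i}{C_r}=-\sum_k\lambda_k\log(k^kC_r^k).$$
Therefore $F(M)\ge\lambda^\top y^\star$, a contradiction. ∎

### B.8 Proof of Lemma 4

For $M\succeq0$ of rank at least $r$ and $k\le r$, let $\tau_k(v;M):=v^\top\nabla\log e_k(M)\,v$. Since $e_k$ is affine along rank-one directions,
$$e_k(M+vv^\top)=e_k(M)\,(1+\tau_k(v;M)).$$
By (6), $0=\tau_0\le\tau_1\le\dots\le\tau_r$. We first choose runs that make $\tau_r$ uniformly small, and then add runs using a barrier function.

**Step 1: Adding a Run Does Not Increase $\tau_r$.** Let $W$ be complex symmetric with positive definite imaginary part. The zeros of $\zeta\mapsto\det(\zeta\,\mathrm{Id}+W)$ lie in the open lower half-plane. By the Gauss–Lucas theorem, so do those of its $(d-r)$-th derivative, and hence $e_r(W)\ne0$.

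Apply this to $W=M+\mathrm i\varepsilon\,\mathrm{Id}+suu^\top+tvv^\top$ and let $\varepsilon\to0$. By Hurwitz's theorem, the non-zero polynomial
$$e_r(M+suu^\top+tvv^\top)=a_{00}+a_{10}s+a_{01}t+a_{11}st$$
has no zero with $\operatorname{Im}s>0$ and $\operatorname{Im}t>0$. If $a_{00}a_{11}>a_{10}a_{01}$, then $s=\mathrm i$ and $t=-(a_{00}+\mathrm ia_{10})/(a_{01}+\mathrm ia_{11})$ would be such a zero. Thus $a_{00}a_{11}\le a_{10}a_{01}$, which is equivalent to $\tau_r(v;M+uu^\top)\le\tau_r(v;M)$.

**Step 2: An Initial Batch.** Fix $\eta>0$, and let $M_0$ maximize $e_r$ among batches of $N_0:=r-1+\lceil r/\eta\rceil$ runs. Add any run $v$. By the Cauchy–Binet formula, $e_r$ is a sum over $r$-subsets of the runs. Summing it over the $N_0+1$ ways of deleting one run, and using maximality, gives
$$(N_0+1-r)\,e_r(M_0+vv^\top)\le(N_0+1)\,e_r(M_0).$$
Hence $\tau_r(v;M_0)\le\eta$ for all $v\in\mathcal V$. By Step 1, the same holds for every batch $M$ that extends $M_0$.

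For such a batch, put $y_k:=(1+\eta)s_k(M)/s_k(\bar M)$. We have
$$s_k(M+vv^\top)-s_k(M)=s_k(M)\,\frac{\tau_k-\tau_{k-1}}{1+\tau_{k-1}}\ge\frac{v^\top\nabla s_k(M)\,v}{1+\eta}.$$
Write $\bar M=\mathbb E[vv^\top]$ for a finitely supported random $v\in\mathcal V$. By (6), the increment of $y_k$ is non-negative and has mean at least one. Dividing by this mean, we see that the increment is at least some $a_k(v)\ge0$ with $\mathbb E[a_k]=1$.

**Step 3: The Barrier.** We follow Batson et al. (2012). Fix $\varepsilon>0$ and let $\delta:=1/(1+\varepsilon)$. Suppose that a level $\ell$ satisfies
$$h_k:=y_k-\ell>0\quad(k\le r),\qquad\sum_k1/h_k\le\varepsilon. \tag{7}$$
This holds at $M_0$ with $\ell=-r/\varepsilon$. We show that one more run can be chosen so that (7) holds at level $\ell+\delta$.

Put $g_k:=h_k-\delta$, which is positive because $h_k\ge1/\varepsilon$. Raising the level increases the sum in (7) by $\Delta:=\delta\sum_k1/(g_kh_k)$. Adding the run $v$ then decreases it by at least
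$$\sum_k\frac{a_k/g_k^2}{1+a_k/g_k}\ge\frac{\sum_ka_k/g_k^2}{1+\sum_ka_k/g_k}.$$
For some $v$, the last ratio is at least the ratio of the expectations, which is $\sum_kg_k^{-2}/(1+\sum_kg_k^{-1})$. Its denominator is at most $1+\varepsilon+\Delta$. For the numerator, the Cauchy–Schwarz inequality and $\delta\varepsilon\le1$ give $\Delta^2\le\delta\sum_k1/(g_k^2h_k)$. Therefore
$$\sum_k\frac1{g_k^2}=\frac\Delta\delta+\delta\sum_k\frac1{g_k^2h_k}\ge\Delta\,(1+\varepsilon+\Delta).$$
The decrease is thus at least $\Delta$, and (7) is preserved.

**Step 4: Counting Runs.** After $T$ steps, every $y_k$ exceeds $T/(1+\varepsilon)-r/\varepsilon$. Take $B':=(1+\eta)B$, $\varepsilon:=\sqrt{r/B'}$ and $T:=\lceil(\sqrt{B'}+\sqrt r)^2\rceil$. Then $s_k(M)\ge Bs_k(\bar M)$ for all $k\le r$. Multiplying these inequalities gives $e_k(M)\ge e_k(B\bar M)$.

With $Q:=\sqrt B+\sqrt r$ and $\eta:=\sqrt r/Q$, the number of runs is
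$$N_0+T\le r+r/\eta+(1+\eta)Q^2+1=(Q+\sqrt r)^2+1.\qquad∎$$

### B.9 Proof of Proposition 5

By (1) and (2), a policy is $n$-universal if and only if, for every $\alpha$, its $I_\alpha$ is at least that of every $n$-run policy.

**Upper Bound.** Apply Lemma 4 with $B=C_rn$ to the matrix of Lemma 3. The resulting batch has $e_k(M)\ge n^ke_k^\star$ for $k\le r$. If $M'$ is the information matrix of an $n$-run batch, then $M'/n\in\mathcal K$ and $M'$ has rank at most $r$. Hence $e_k(M)\ge e_k(M')$ for all $k$, and
$$\det(\mathrm{Id}+\alpha M)\ge\det(\mathrm{Id}+\alpha M')\qquad\text{for all }\alpha.$$
By (3) and Lemma 2(i), the batch is $n$-universal.

**Lower Bound.** Let $N:=N^\star(n,d)$, and fix $k\le r$ with $k<n$; the case $k=n$ is trivial. For large $t$, let $\mathcal V$ consist of $d$ orthogonal vectors with squared lengths $\lambda_i:=t^{2(d+1-i)}$. Take an $n$-universal policy with $N$ runs. Let $N_i$ be its expected number of runs at the $i$-th vector when the outcomes are pure noise, so that $\sum_iN_i=N$.

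For $j\le k$, take $\alpha:=t/\lambda_j\le1/t$. Then $\alpha\lambda_i\ge t$ for $i\le j$, and $\alpha\lambda_i\le1/t$ for $i>j$. By Lemma 2(ii), the policy has
$$2I_\alpha\le\sum_{i\le j}\log(\alpha\lambda_i)+\sum_{i\le j}\log(N_i+1/t)+O(t^{-1}\log t).$$
An $n$-run batch with at least $\lfloor n/j\rfloor\ge(n-k)/j$ runs at each of the first $j$ vectors has
$$2I_\alpha\ge\sum_{i\le j}\log(\alpha\lambda_i)+j\log\frac{n-k}j.$$
Let $t\to\infty$ along a sequence on which all $N_i$ converge. By universality, the limits satisfy
$$N_1\cdots N_j\ge\Big(\frac{n-k}j\Big)^j=\prod_{i\le j}(n-k)c_i\qquad(j\le k).$$
Thus the numbers $\log\frac{N_i}{(n-k)c_i}$ have non-negative partial sums. Since $c_i$ is decreasing, summation by parts and $\log u\le u-1$ give
$$0\le\sum_{i\le k}c_i\log\frac{N_i}{(n-k)c_i}\le\frac N{n-k}-C_k.$$

**Uniform Asymptotics.** The ratio $r/(C_rn)$ is at most $n^{-1/2}$ if $r\le\sqrt n$, and it is $O(1/\log n)$ otherwise. The upper bound is therefore $(1+o(1))C_rn$. For the lower bound, take $k=\min\{r,\lceil n/\log n\rceil\}$. Then $k/n\to0$ and $C_k/C_r\to1$, uniformly in $d$. ∎

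### B.10 Proof of Proposition 6

Let $L:=2^{N+1}$, let $t$ be large, and let $\theta$ be uniform on $\{0,1\}^L$. A run of type $i\in\{1,\dots,L\}$ returns an erasure with probability $\varepsilon_i:=\exp(-t^{L+1-i})$. Otherwise it returns the first $i$ bits of $\theta$.

Under $q_j$, nature keeps the prior and erases exactly the runs of type greater than $j$. For any $N$-run strategy, $K(q_j)\le\rho_j:=Nt^{L-j}$. The posterior under $q_j$ is uniform on the unrevealed bits. Hence $U(q_j)$ is $\log2$ times the expected number of revealed bits.

For fixed $\theta$, a strategy uses fewer than $2^N$ types over all erasure patterns. Average over $\theta$ and over a policy $\pi$. Then some type $j$ is used under $q_j$ with probability at most $1/2$. When it is not used, at most $j-1$ bits are revealed, so
$$V_{\rho_j}(\pi)\le(j-\tfrac12)\log2.$$

A single run of type $j$ has $I_\alpha=-\beta\log(\varepsilon_j+(1-\varepsilon_j)2^{-j/\beta})$. Take $\beta:=j\,t^{j-L-1}\log2$, so that $2^{-j/\beta}=\varepsilon_j$. By (1),
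$$V^\star_{\rho_j}(1)\ge j\log2-\beta(\log2+\rho_j).$$
The right side tends to $j\log2$ as $t\to\infty$, for each $j\le L$. For large $t$, no $N$-run policy is therefore $1$-universal. ∎
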